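\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\begin{document}
\title[Exact error and optimal scale of eigenmaps]{Exact error, optimal scale and random rotation of eigenmaps on the interval and the Sierpinski gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $n$ uniform points from an interval or from the Sierpinski gasket, and join the pairs at distance at most $\epsilon$. We find the exact order of the uniform error of the resulting eigenmap, for all $\epsilon$ down to a constant multiple of the connectivity scale. On the gasket it is $\epsilon^{\log_2(5/3)}+n^{-1/2}\epsilon^{-\frac12\log_2(33/25)}$, so the optimal scale is $\epsilon\asymp n^{-\log2/\log(11/3)}$. On the interval it is $\epsilon+n^{-1/2}$. A central limit theorem, valid in the same range, shows that the planar eigenmap of the gasket is rotated by an asymptotically uniform angle.
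\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The Laplacian eigenmap of Belkin and Niyogi \cite{BN} joins data points at distance at most $\epsilon$ and uses the first few eigenvectors of the graph Laplacian as coordinates. Akwei et al.\ \cite{A} ask how $\epsilon$ should depend on the sample size $n$ when the underlying space has a boundary or is a fractal. Their principal models are the interval and the Sierpinski gasket.

On the interval, \cite[Theorem 4.6, Corollary 4.7]{A} give a central limit theorem for the graph Laplacian of a fixed function at a fixed point, provided $n\epsilon^3\to\infty$. Optimizing in $\epsilon$ gives at best an error of order $n^{-1/5}$. On fractals, \cite[Theorem 6.2]{A} gives convergence of eigenvalues for fixed $\epsilon$, without a rate. The behavior of the random eigenmap itself is the subject of conjectures there, and the optimal $\epsilon$ is left open.

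We carry out all three steps (error estimate, optimization and central limit theorem) for the eigenmap itself, with matching upper and lower bounds. On the interval the optimal error is $n^{-1/2}$, and it is attained only at scales too small for the pointwise theorem. On the gasket it is $n^{-\log(5/3)/\log(11/3)}$. The results include the first assertion of \cite[Conjecture 4.8]{A} and the random graph part of \cite[Conjecture 6.7]{A}, with convergence in probability. They also prove \cite[Conjecture 6.6]{A} on random rotations and identify the limiting density.

We work with Green functions, as suggested in \cite{A} after Conjecture 4.8. The main point is that one sample point influences the Green function in proportion to the energy near that point. Energy on the gasket is unevenly distributed, and the sum of the squared energies of the cells determines the variance. Section \ref{s:det} contains the deterministic estimates, and Section \ref{s:green} bounds the variance and the bias. Section \ref{s:conv} deduces the upper bounds. Section \ref{s:fluct} proves the central limit theorem and the lower bounds.

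\section{Framework}

\subsection{Laplacian operators}

Let $V_0=\{p_1,\dots,p_q\}$ be the endpoints of $[0,1]$ ($q=2$, $p_1=0$) or the vertices of a unit equilateral triangle ($q=3$), and put $o=p_1$. Let $X$ be the attractor of the maps $F_i(x)=(x+p_i)/2$, and $\mu$ its uniform self-similar probability measure. For a word $w$ of length $|w|=l$, the set $X_w=F_w(X)$ is an \emph{$l$-cell} with \emph{corners} $F_wV_0$. The set of corners of all $l$-cells is $V_l$. We use the constants
\[
\begin{array}{c|cccccc}
&q&r&\beta&d=\log_2q&\alpha=\log_2\frac1r&\kappa=\frac12\log_2(qr^2\beta)\\ \hline
\text{interval}&2&1/2&2&1&1&0\\
\text{gasket}&3&3/5&11/9&\log_23&\log_2(5/3)&\frac12\log_2(33/25)
\end{array}
\]
Let $\mathcal H$ be $\R^{V_0}$ modulo constants, with norm $|z|^2=\sum_{i<j}(z_i-z_j)^2$. Put
\[
\nabla_wf=r^{-|w|}f\circ F_w|_{V_0}\in\mathcal H,\qquad \cE_l(f)=r^l\sum_{|w|=l}|\nabla_wf|^2,\qquad \cE=\lim_l\cE_l .
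\]

\begin{df}
The Neumann Laplacian $\mathcal L$ is the generator of $\cE$ in $L^2(\mu)$. The eigenvalues of $-\mathcal L$ are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\phi_k$.
\end{df}

\begin{df}
Let $x_1,\dots,x_n$ be independent with law $\mu$. Let $\deg(x)$ be the number of sample points in the closed Euclidean ball $B(x,\epsilon)$, and $Pu(x)$ the mean of $u$ over them. As in \cite{A}, the graph Laplacian is $\mathcal L_{\epsilon,n}=P-1$. It is self-adjoint for the probability measure $\pi_n$ on the sample proportional to $\deg$. The eigenvalues of $-\mathcal L_{\epsilon,n}$ are $0=\lambda_{0,n}\le\lambda_{1,n}\le\cdots$, with orthonormal eigenvectors $\phi_{k,n}$. These extend to $X$ as $(1-\lambda_{k,n})^{-1}P\phi_{k,n}$.
\end{df}

\subsection{Main results and earlier work}

Throughout, $C_0$ is a sufficiently large absolute constant and $\epsilon=\epsilon(n)$ satisfies
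\begin{equation}\label{adm}
\epsilon\to0,\qquad n\epsilon^d\ge C_0\log n .
\end{equation}
Fix a positive eigenvalue $\lambda_k=\dots=\lambda_{k+J-1}$ of multiplicity $J$. Put $\Phi=(\phi_k,\dots,\phi_{k+J-1})$, define $\Phi_n$ in the same way, and let
\[
\err_n=\min_{R\in\mathrm O(J)}\ \max_{j\le n}|\Phi_n(x_j)-R\Phi(x_j)| .
\]

\begin{thm}\label{main}
Let $\delta_n=\epsilon^\alpha+n^{-1/2}\epsilon^{-\kappa}$.
\begin{enumerate}
\item $\err_n=O_P(\delta_n)$, even with the maximum taken over all of $X$. There are nonrandom $c_n\asymp\epsilon^{d+\alpha}$ such that $\lambda_{j,n}/c_n=\lambda_j+O_P(\delta_n)$ for every fixed $j$.
\item Conversely, $\delta_n/\err_n=O_P(1)$.
\end{enumerate}
\end{thm}

On the gasket $\lambda_1=\lambda_2<\lambda_3$. Let $R_n$ be the orthogonal polar factor of the matrix $(\int\phi_{i,n}\phi_j\,d\pi_n)_{i,j=1,2}$. By Theorem \ref{main}, $(\phi_{1,n},\phi_{2,n})$ is uniformly close to $R_n(\phi_1,\phi_2)$. The sign of an eigenvector is arbitrary, so we give $\phi_{1,n}$ and $\phi_{2,n}$ independent fair signs.

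\begin{thm}\label{rot}
On the gasket there are nonrandom $s_n\asymp n^{-1/2}\epsilon^{-\kappa}$ such that
\[
\Bigl(R_n,\ \frac{\lambda_{2,n}-\lambda_{1,n}}{s_n\lambda_{1,n}}\Bigr)\xrightarrow[\text{distr.}]{}(R,|\mathcal Z|),
\]
where $R$ is Haar distributed on $\mathrm O(2)$ and $\mathcal Z$ is an independent standard Gaussian vector in $\R^2$.
\end{thm}

The pointwise limit theorem of \cite{A} is extended to domains with boundary in \cite{ART}. On closed manifolds of dimension $D$, and up to logarithms, eigenvectors converge uniformly at rate $n^{-1/(D+4)}$ by \cite{CGL}, and in $H^1$ at rate $n^{-2/(D+4)}$ by \cite{GLV}. Armstrong and Venkatraman \cite{AV} use quantitative homogenization to treat sparse Poisson clouds in Euclidean space. Spectral central limit theorems on closed manifolds, at rate $\sqrt n$ and for much larger $\epsilon$, are proved in \cite{LGLS,BP}. The closest general result on metric spaces is due to Divol \cite{Div}. Under a coarse Poincar\'e inequality with quadratic scaling, he compares a graph Laplacian with the averaging Laplacian at the same scale, with relative error $(n\epsilon^d)^{-1/2}$. Our random term is smaller by a power of $\epsilon$, and our comparison is with $\mathcal L$.

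Independent conductances on the standard graphs of nested fractals are homogenized in \cite{KK,CHK,CJQ}. Rates for the nonrandom standard graphs are in \cite{PS,Oi}, and central limit theorems for hierarchical resistor networks are in \cite{WW}. We borrow from this literature the reduction of each cell to a form on its corners. Bounding a variance through gradient estimates is the method of \cite{GO}, and the use of second differences for normal approximation is in the spirit of \cite{Ch}.

\subsection{Optimal choice of $\epsilon$}

Minimizing $\delta_n$ gives the following.

\begin{cor}
Among the scales \eqref{adm}, the error has the smallest possible order exactly when
\[
\begin{array}{lll}
\text{interval:}&\epsilon=O(n^{-1/2}),&\text{with error of order }n^{-1/2};\\[2pt]
\text{gasket:}&\epsilon\asymp n^{-\log2/\log(11/3)},&\text{with error of order }n^{-\log(5/3)/\log(11/3)}.
\end{array}
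\]
\end{cor}

The two exponents for the gasket are $0.533\ldots$ and $0.393\ldots$. We do not optimize $C_0$, and we do not claim that the eigenvalue estimate is sharp.

\subsection{Standard facts}

The letters $c,C$ denote positive constants independent of $n$ and $\epsilon$. For the following see \cite{Ki,Ki12,St}.

\smallskip
(F1) The energies $\cE_w(f)=r^{-l}\cE(f\circ F_w)$, $|w|=l$, sum to $\cE(f)$, and $(\osc_{X_w}f)^2\le Cr^l\cE_w(f)$. The extension $H_lf$ of $f|_{V_l}$ of least energy is harmonic in each $l$-cell, obeys the maximum principle, and satisfies $\cE(H_lf,f')=\cE_l(f,f')$.

(F2) If $h$ is harmonic in $X_w$ then $\nabla_{wi}h=B_i\nabla_wh$. On the interval $B_i=1$. On the gasket $B_i$ fixes $v_i=\mathbf 1_{p_i}$ and equals $1/3$ on $v_i^\perp$, so that $\|B_iB_j\|<1$ for $i\ne j$. In both cases
\begin{equation}\label{beta}
r\sum_iB_i^2=1,\qquad \sum_i|B_iz|^4=\beta|z|^4 .
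\end{equation}
Indeed, on the gasket $|B_iz|^2=|z|^2(5+4\cos2\vartheta_i)/9$, where $\vartheta_i$ is the angle from $z$ to $v_i$, and $(75+24)/81=11/9$. This is the computation of the $L^2$ dimension of the energy measures; compare \cite{ST}. Note that $r^2\beta<1<\beta$.

(F3) The Green function, defined by $\cE(g(x,\cdot),f)=f(x)-f(o)$ and $g(x,o)=0$, is symmetric, and $|g(x,y)-g(x,y')|\le C|y-y'|^\alpha$. We write $Gf=\int g(\cdot,y)f(y)\,d\mu(y)$.

(F4) An $l$-cell is at distance more than $2^{-l-1}$ from each $l$-cell, and each point of $V_l$, that it does not meet. If $x,y$ lie in two different $l$-cells meeting at $\xi$, then $|x-\xi|\le2|x-y|$. All such pairs of $l$-cells are congruent.

(F5) On the gasket, by spectral decimation, the eigenspace of $\lambda_1$ is the standard two-dimensional representation of the symmetry group of the triangle.

\section{Graph Laplacians for well-spaced points}\label{s:det}

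Choose $m$ with $2^{1-m}\le\epsilon<2^{2-m}$, and put
\[
M=m-8,\qquad N=nq^{-m},\qquad \sigma=r^m(\beta^m/N)^{1/2}.
\]
Then $r^m\asymp\epsilon^\alpha$, $\sigma\asymp n^{-1/2}\epsilon^{-\kappa}\to0$, $N\ge cC_0\log n$ and $2^{-M}>64\epsilon$. We call the $M$-cells \emph{blocks}. Write $Y^s$ for the closed $s$-neighborhood of $Y$ in $X$, and $X_w^*$ for the union of the $|w|$-cells meeting $X_w$.

A finite set $\omega\subset X\setminus V_m$ is \emph{balanced} if it has between $N/4$ and $4N$ points in every $m$-cell. In this section the sample is any balanced set. Join its points at distance at most $\epsilon$ by edges of conductance $\gamma=r^{-m}N^{-2}$. Let $Q_Y(u)=\gamma\sum(u(x)-u(y))^2$, summed over the edges with both ends in $Y$, and put $Q=Q_X$, $Q_w=Q_{X_w}$. Then $Q(u,v)=\sum_x\rho_u(x)v(x)$, where
\begin{equation}\label{charge}
\rho_u=\gamma\deg\cdot(u-Pu)
\end{equation}
is the \emph{charge} of $u$. Note that $\deg\asymp N$.

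Let $\nu_x$ be the uniform probability on $\omega\cap B(x,\epsilon)$. The \emph{dipole} $U_{xy}$ with \emph{poles} $x,y$ is the function with charge $\nu_x-\nu_y$ and $PU_{xy}(o)=0$. Put
\[
U_x=U_{xo},\qquad g_n(x,y)=Q(U_x,U_y)=PU_x(y).
\]
For a function $u$ on $\omega$ and $|w|\le M$ we write
\[
\nabla_wu=\nabla_wPu,\qquad [u]_Y=\max_{x,y\in\omega\cap Y}\frac{|u(x)-u(y)|}{(|x-y|\vee\epsilon)^\alpha},\qquad L_w(u)=[u]_{X_w^{2\epsilon}} .
\]
Clearly $|\nabla_wu|+|\nabla_{wi}u|\le CL_w(u)$. The definitions and lemmas of this section apply equally to the network inside a cell of level at most $M$.

\subsection{H\"older estimates}

\begin{lem}\label{poinc}
\textup{(a)} Let $Y$ be a connected union of boundedly many $l$-cells, $l\le m$. For each $u$ there is a number $\bar u$ such that
\[
N^{-1}\sum_{x\in\omega\cap X_v}(u(x)-\bar u)^2\le Cr^lQ_Y(u)\quad\text{for all $m$-cells }X_v\subset Y .
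\]
Only the edges between equal or intersecting $m$-cells are needed on the right.

\textup{(b)} If $u=f(F_vo)$ on each $m$-cell $X_v$, then $Q(u)\le C\cE(f)$.
\end{lem}

\begin{proof}
Let $u_v$ be the mean of $u$ in $X_v$. All points of two intersecting $m$-cells are joined. Hence $N^{-1}\sum_{X_v}(u-u_v)^2$ and $(u_v-u_{v'})^2$ are at most $Cr^mQ_{X_v\cup X_{v'}}(u)$. Give each point of $V_m\cap Y$ the value $u_v$ of one $m$-cell of $Y$ containing it, and extend harmonically. The result has energy at most $CQ_Y(u)$ in $Y$, so (F1) gives (a). For (b), join the ends of each edge by a chain of boundedly many $m$-cells and apply (F1) to these cells.
\end{proof}

\begin{lem}\label{holder}
\textup{(a)} We have $Q(U_{xy})\le C(|x-y|\vee\epsilon)^\alpha$ and
\[
|Pu(x)-Pu(y)|\le C\|\rho_u\|_1(|x-y|\vee\epsilon)^\alpha,\qquad [u]_X\le C(\|\rho_u\|_1+N\|\rho_u\|_\infty).
\]
In particular $[U_{xy}]_X\le C$.

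\textup{(b)} If $s\ge\epsilon$ and $u$ has no charge in $Y^{8s}$, then $[u]_Y\le Cs^{-\alpha}\osc_{Y^{8s}}u$.
\end{lem}

\begin{proof}
(a) Let $U=U_{xy}$ and $2^{-l}\asymp|x-y|\vee\epsilon$. Apply Lemma \ref{poinc} to a set containing the $2\epsilon$-balls about $x$ and $y$. It gives $Q(U)=PU(x)-PU(y)\le C(r^lQ(U))^{1/2}$, so $Q(U)\le Cr^l$. It also gives $|PU-\bar U|\le Cr^l$ on the support of the charge. Since $|U-PU|\le Cr^m$ by \eqref{charge}, the maximum principle yields $|U-\bar U|\le Cr^l$ everywhere. Now use $Pu(x)-Pu(y)=\sum\rho_u(U-\bar U)$, and then \eqref{charge}.

(b) Assume $|u|\le1$ on $Y^{8s}$. It suffices to bound $[u]_{B(x,s)}$ for $x\in Y$. Let $\eta$ be the equilibrium potential equal to $1$ on $B(x,2s)$ and $0$ off $B(x,4s)$. Define $\eta'$ likewise with radii $5s$ and $7s$. Both have energy at most $Cs^{-\alpha}$, by Lemma \ref{poinc}(b) applied to piecewise harmonic cutoffs. Since $Q(u,\eta'^2u)=0$,
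\[
Q(\eta'u)=\gamma\sum_{\text{edges }yz}u(y)u(z)(\eta'(y)-\eta'(z))^2\le Q(\eta').
\]
The charge of $\eta u$ at $y$ is $u(y)\rho_\eta(y)-\gamma\sum_{z\sim y}(\eta(y)-\eta(z))(u(y)-u(z))$. Here $\|\rho_\eta\|_1=2Q(\eta)$, and $\eta'=1$ on the edges where $\eta$ varies. By Cauchy--Schwarz, $\|\rho_{\eta u}\|_1\le Cs^{-\alpha}$. As $u=P(\eta u)$ on $B(x,s)$, part (a) finishes the proof.
\end{proof}

Let $|w|=l\le M$, and let $\hat X_w\subset X_w^*$ be the $2^{-l}/3$-neighborhood of $X_w$. Taking $s=2^{-l}/32$ gives
\begin{equation}\label{int}
L_w(u)\le Cr^{-l}\osc_{\hat X_w}u\quad\text{if $u$ has no charge in }\hat X_w .
\end{equation}
By (F4), edges leave $X_w$ only within $2\epsilon$ of its corners. So if the charge of $u$ in $X_w$ lies within $\epsilon$ of the corners, the maximum principle gives, for each corner $\xi$,
\begin{equation}\label{max}
|u-Pu(\xi)|\le Cr^l|\nabla_wu|+Cr^mL_w(u)\quad\text{on }\omega\cap X_w .
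\end{equation}

\subsection{Effective conductances of cells}

Let $|w|=l\le M$. Define $\nabla^wu$ as $\nabla_wu$, but averaging only over points of $X_w$. Thus $|\nabla^wu-\nabla_wu|\le Cr^{m-l}L_w(u)$. Define a symmetric operator $a_w$ on $\mathcal H$ by
\[
\langle a_wz,z\rangle=r^{-l}\min\{Q_w(u):\nabla^wu=z\}.
\]
Lemma \ref{poinc} gives $c\le a_w\le C$; for the upper bound take $f$ constant on the $(l+2)$-cells at the corners. A minimizer $h_w^z$ satisfies
\begin{equation}\label{EL}
Q_w(h_w^z,u)=r^l\langle a_wz,\nabla^wu\rangle\quad\text{for all }u .
\end{equation}
This identifies its charge, and Lemma \ref{holder} gives $[h_w^z]_{X_w}\le C|z|$.

\begin{lem}\label{glue}
Let $|w|=l<M$.

\textup{(a)} Suppose the charge of $u$ in $X_w$ lies within $\epsilon$ of $F_wV_1$. Let $\zeta:F_wV_1\to\R$ vanish on $F_wV_0$, with all $|\nabla_{wi}\zeta|\le1$. Then
\[
r^{l+1}\sum_i\langle a_{wi}\nabla_{wi}u,\nabla_{wi}\zeta\rangle=\sum_\xi\zeta(\xi)\rho_u(B(\xi,\epsilon))+O(r^mL_w(u)).
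\]

\textup{(b)} For every real $s$, $\ a_w=r\sum_iB_ia_{wi}B_i+O(r^{m-l}+\max_i|a_{wi}-s|^2)$.
\end{lem}

\begin{proof}
Take any $\zeta$ on $F_wV_1$ with $|\nabla_{wi}\zeta|\le1$. Let $\psi$ be, on each $X_{wi}$, the minimizer whose corner averages are the values of $\zeta$. Then $\psi=\zeta(\xi)+O(r^m)$ within $2\epsilon$ of each $\xi\in F_wV_1$. The $O(N^2)$ edges between different subcells therefore contribute $O(r^mL_w(u))$ to $Q_w(u,\psi)$. By \eqref{EL},
\begin{equation}\label{glue1}
Q_w(u,\psi)=r^{l+1}\sum_i\langle a_{wi}\nabla_{wi}u,\nabla_{wi}\zeta\rangle+O(r^mL_w(u)).
\end{equation}
In case (a), extend $\psi$ by zero. For the same reason $Q_w(u,\psi)$ may be replaced by $Q(u,\psi)=\sum\rho_u\psi$. By \eqref{charge}, the total variation of $\rho_u$ in $B(\xi,\epsilon)$ is at most $CL_w(u)$. This proves (a).

For (b), work in the network of $X_w$ with $u=h_w^z$, $|z|=1$. The left side of \eqref{glue1} is then $r^l\langle a_wz,\nabla_w\zeta\rangle$. Write $\nabla_{wi}u=B_iz+y_i$, where $y_i=\nabla_{wi}\zeta_0$ and $\zeta_0$ vanishes on $F_wV_0$. By (F1), $\sum_i\langle B_iz,y_i\rangle=0$. Taking $\zeta$ proportional to $\zeta_0$ gives $|y_i|\le C(r^{m-l}+\max_j|a_{wj}-s|)$. Taking $\zeta$ harmonic with $\nabla_w\zeta=z$ gives
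\[
\langle a_wz,z\rangle=r\sum_i\langle a_{wi}B_iz,B_iz\rangle+r\sum_i\langle(a_{wi}-s)y_i,B_iz\rangle+O(r^{m-l}).\qedhere
\]
\end{proof}

\subsection{Adding a point}

For a block $X_w$ put $e_w(u)=Q_{X_w^*}(u)$. Then $\sum_we_w\le CQ$, and $e_w(U)\le Cr^m$ for every dipole $U$. For $z\in X$ define the quadratic form
\[
S_z(u)=\gamma\sum_{x\in\omega\cap B(z,\epsilon)}(u(x)-Pu(z))^2 .
\]
Lemma \ref{poinc} gives $S_z\le Ce_w/N$ for $z\in X_w$. Hence
\begin{equation}\label{S}
S_z\le\frac CNQ,\qquad n\!\int S_z(u)\,d\mu(z)\le CQ(u),\qquad n\!\int S_z(u)^2d\mu(z)\le\frac CN\sum_we_w(u)^2 .
\end{equation}
A superscript $+$ will refer to the set $\omega\cup\{z\}$, assumed balanced.

\begin{lem}\label{add}
Let $U,U'$ be dipoles, $Z=Q(U,U')$, and $\Delta_z=U^+-U$ on $\omega$.

\textup{(a)} $|Z^+-Z|\le Cr^m/N$ and $Q(\Delta_z)\le Cr^m/N^2$.

\textup{(b)} If $z$ is farther than $\epsilon$ from the poles, then
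\begin{gather*}
Q(\Delta_z,\cdot)=-S_z(U^+,\cdot),\qquad Z^+-Z=-S_z(U^+,U'),\\
S_z(U^+)\le S_z(U),\qquad Q(\Delta_z)\le CS_z(U^+)/N .
\end{gather*}

\textup{(c)} Adding, deleting or moving one point within a block $X_w$ farther than $\epsilon$ from the poles changes $Z$ by at most $CN^{-1}(e_w(U)e_w(U'))^{1/2}$, provided all the sets involved are balanced.
\end{lem}

\begin{proof}
Let $\rho,\rho'$ be the charges of $U,U'$. Extend a function $v$ on $\omega$ by $v(z)=Pv(z)$. Then $Q^+(u,v)=Q(u,v)+S_z(u,v)$ for all $u$, so
\[
Q(\Delta_z,v)=(\rho^+-\rho)(v)-S_z(U^+,v),\qquad Z^+-Z=(\rho'^+-\rho')(U^+)+Q(\Delta_z,U').
\]
For any $u$, the quantity $(\nu_x^+-\nu_x)(u)$ is $(u(z)-Pu(x))/(\deg(x)+1)$ if $|z-x|\le\epsilon$, and zero otherwise. By Lemma \ref{holder}, every term in $Z^+-Z$ is therefore $O(r^m/N)$. By Lemma \ref{poinc} and \eqref{S}, $|Q(\Delta_z,v)|\le CN^{-1}(r^mQ(v))^{1/2}$. This proves (a) and the identities in (b). The inequalities in (b) follow from $S_z(U^+,\Delta_z)=-Q(\Delta_z)\le0$, Cauchy--Schwarz and \eqref{S}.

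For an addition, (c) follows from (b). Moreover $Q(\Delta_z)\le Ce_w(U^+)/N^2$ and $e_w^+(U^+)=e_w(U^+)+S_z(U^+)$, so $e_w^+(U^+)\asymp e_w(U)$. This gives (c) for deletions and moves.
\end{proof}

\section{The Green function of a random sample}\label{s:green}

\subsection{Concentration of the conductances}

The sample can be generated from $n$ independent uniform labels in $\{1,\dots,q\}^m$ and independent points $y_{v,j}$ of law $\mu(\,\cdot\,|X_v)$. If the label $v$ occurs $n_v$ times, one takes $y_{v,1},\dots,y_{v,n_v}$. In this section we replace $n_v$ by the nearest integer in $[N/2,2N]$. The resulting set $\omega$ is always balanced. By the Chernoff bound it equals the sample with probability at least $1-n^{-100}$, if $C_0$ is large.

We use the following inequality \cite[Theorem 2]{BBLM}. Let $Z$ be a function of independent variables, and $Z^{(i)}$ its value when the $i$th variable is resampled. Let $V=\sum_i\E'(Z-Z^{(i)})^2$, where $\E'$ integrates the new variables. Then
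\begin{equation}\label{BBLM}
\|Z-\E Z\|_p\le C\sqrt p\,\|V\|_{p/2}^{1/2},\qquad p\ge2 .
\end{equation}
Resampling $y_{v,j}$ moves at most one point within $X_v$. Resampling a label $v$ deletes at most one point of $X_v$, and none if $n_v>2N+1$. It then adds at most one point in a uniformly chosen $m$-cell. So for $Z=Q(U,U')$, Lemma \ref{add} gives
\begin{equation}\label{V}
V\le\frac CN\Bigl(r^{2m}+\max\sum_{|w|=M}e_w(U)e_w(U')\Bigr),
\end{equation}
where the maximum is over $\omega$ and the sets obtained from it by one deletion. Suppose the poles of $U$ are within $2^{-l}$ of each other, $l\le m$. Then $Q(U)\le Cr^l$ and $e_w(U')\le Cr^m$, so
\begin{equation}\label{crude}
r^{-l}\|Z-\E Z\|_p\le C(p\,r^{m-l}/N)^{1/2}.
\end{equation}

\begin{lem}\label{conc}
There are nonrandom scalars $\bar a\asymp1$ such that $\E a_\emptyset=\bar a$ and, for $|w|=l\le M$,
\[
|\E a_w-\bar a|\le Cr^{m-l},\qquad \|a_w-\E a_w\|_p\le C(p\,r^{m-l}/N)^{1/2}.
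\]
\end{lem}

\begin{proof}
By \eqref{EL}, the matrix entries of $a_w^{-1}$ are numbers $r^{-l}Q_w(U,U')$, where $U,U'$ are dipoles of the network in $X_w$ with poles at its corners. So \eqref{crude} gives the second bound. The law of $\omega\cap X_w$ is invariant under the symmetries of $X_w$, and up to translation it depends only on $l$. Hence $\E a_w$ is a scalar $\bar a_l$. Taking expectations in Lemma \ref{glue}(b) with $s=\bar a_{l+1}$, and using \eqref{beta}, gives $|\bar a_l-\bar a_{l+1}|\le Cr^{m-l}$. Sum these inequalities.
\end{proof}

Call a balanced set \emph{regular} if $|a_w-\bar a|\le C_*r^{(m-|w|)/2}$ for all $|w|\le M$, where $C_*$ is a large constant. With probability at least $1-n^{-100}$, the set $\omega$ and all sets differing from it in at most four points are regular. This follows from Markov's inequality with $p=N$, a union bound over $w$, and Lemma \ref{add}(a).

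Suppose that $\omega$ is regular, $|w|=l<M$, and the charge of $u$ in $X_w$ lies within $\epsilon$ of the corners. Lemma \ref{glue}(a), with $\zeta$ proportional to $Pu-H_lPu$, gives
\begin{equation}\label{step}
\nabla_{wi}u=B_i\nabla_wu+O\bigl(r^{(m-l)/2}L_w(u)\bigr).
\end{equation}

\subsection{The variance}

\begin{lem}\label{four}
Let $\omega$ be regular.

\textup{(a)} If $|x-y|\le2^{-j}$ and $0\le j\le m$, then $\sum_{|w|=M}e_w(U_{xy})^2\le CN\sigma^2\beta^{-j}$.

\textup{(b)} Suppose $[u]_X\le A$, $u$ has no charge in $X_\tau$, and $m-|\tau|$ is large. Then
\[
c\beta^{-\frac{|\tau|}4}|\nabla_\tau u|-CA\beta^{-\frac m4}\le\Bigl(\frac n{\sigma^2}\int_{X_\tau}S_z(u)^2d\mu(z)\Bigr)^{\frac14}\le C\beta^{-\frac{|\tau|}4}|\nabla_\tau u|+CA\beta^{-\frac m4}.
\]
\end{lem}

\begin{proof}
In case (a) put $u=U_{xy}$, $\tau=\emptyset$ and $A=C$. Let $D_l$ and $\Lambda_l$ be the $\ell^4$ norms of $|\nabla_wu|$ and $L_w(u)$ over the $l$-cells in $X_\tau$. For all but boundedly many of these cells, $X_w^*$ lies in $X_\tau$ and carries no charge. For such cells \eqref{int} and \eqref{max} give
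\[
L_w(u)\le C\sum_{|w'|=l,\ X_{w'}\subset X_w^*}\bigl(|\nabla_{w'}u|+r^{m-l}L_{w'}(u)\bigr).
\]
For the others $L_w(u)\le A$. Let $m_0\le M$ be $m$ minus a large constant. For $l\le m_0$ the last term can be absorbed, so $\Lambda_l\le C(D_l+A)$. In case (b), \eqref{step} and \eqref{beta} now give
\begin{equation}\label{rec}
|D_{l+1}-\beta^{1/4}D_l|\le Cr^{(m-l)/2}(D_l+A),\qquad l<m_0 .
\end{equation}
In case (a) the cells carrying charge add a constant to the right side.

For (a) we may assume $j\le m_0$. Lemmas \ref{poinc} and \ref{holder} give $D_j^2\le Cr^{-j}Q(u)\le C$. Iterating, $D_{m_0}\le C\beta^{(m-j)/4}$. Finally $\sum_we_w(u)^2\le Cr^{2m}\Lambda_{m_0}^4$.

For (b), iterate \eqref{rec} from $l=|\tau|$. Since $r^{1/2}\beta^{1/4}<1$, the terms containing $A$ contribute at most $CA$ in total. So, up to an error $CA$, the number $D_{m_0}$ is comparable to $\beta^{(m-|\tau|)/4}|\nabla_\tau u|$. It remains to note that for $|w|=m_0$,
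\[
S_z(u)\le\frac{Cr^m}NL_w(u)^2\quad(z\in X_w),\qquad |\nabla_wu|^2\le Cr^{-m}n\int_{X_w^*}S_z(u)\,d\mu(z).
\]
The second inequality follows from Lemma \ref{poinc}, because $S_z\ge cN^{-1}Q_{X_v\cup X_{v'}}$ when $z\in X_v$ and the $m$-cells $X_v,X_{v'}$ meet. Square both inequalities, apply Cauchy--Schwarz to the second, and sum over $w$. The boundedly many cells with $X_w^*\not\subset X_\tau$ have $|\nabla_wu|\le CA$.
\end{proof}

Put $\bar g=\E g_n$ and $W=g_n-\bar g$. Let $W_j(x,y)=W(F_wo,F_{w'}o)$, where $w,w'$ are the first $j$ letters of fixed addresses of $x,y$. Thus $W_0=0$.

\begin{pr}\label{var}
For $0\le j\le m$ and all $x,y$, we have $\|(W-W_j)(x,y)\|_{50}\le C\sigma\beta^{-j/4}$. Moreover $\sup|W|=O_P(\sigma+r^m)$.
\end{pr}

\begin{proof}
Let $|x-x'|\le2^{-j}$ and $Z=g_n(x,y)-g_n(x',y)=Q(U_{xx'},U_y)$. By \eqref{V}, Cauchy--Schwarz and Lemma \ref{four}(a), $V\le C\sigma^2\beta^{-j/2}$ outside an event of probability $n^{-100}$. On that event $V\le C$. Since $\sigma^2\beta^{-j/2}\ge n^{-2}$, the first claim follows from \eqref{BBLM} and the symmetry of $W$. Consequently
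\[
\bigl\|\sup|W_m|\bigr\|_{50}\le\sum_{j<m}\bigl\|\sup|W_{j+1}-W_j|\bigr\|_{50}\le C\sigma\sum_jq^{j/25}\beta^{-j/4}\le C\sigma,
\]
because $q^{1/25}<\beta^{1/4}$. Lemma \ref{holder} gives $|W-W_m|\le Cr^m$.
\end{proof}

\subsection{The bias}

\begin{pr}\label{bias}
The function $b=\bar a\bar g-g$ satisfies $|b(x,y)|\le Cr^m\log\dfrac2{|x-y|\vee\epsilon}$.
\end{pr}

\begin{proof}
By Lemma \ref{holder} and (F3) we may take $x,y\in V_M$. On $V_0\times V_0$ the values of $g_n$ are entries of $a_\emptyset^{-1}$, and those of $g$ are the same entries of the identity. Lemma \ref{conc} gives $\E a_\emptyset^{-1}=\bar a^{-1}+O(r^m)$, so $b=O(r^m)$ there.

\emph{The interval.} Here $g(x,y)=x\wedge y$. For $x<y$, the maximum principle gives $g_n(x,y)=g_n(x,x)+O(\epsilon)$. Lemma \ref{holder}(a) holds, with the same proof, for the network in $I=[x,y]$. Let $U^I$ be the dipole of that network with poles $y,x$. Extend it to each side of $I$ by its ball average at the corresponding endpoint, and pair it with $U_y$. Edges crossing $x$ or $y$ contribute $O(\epsilon)$, so
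\[
Q_I(U^I)=g_n(y,y)-g_n(y,x)+O(\epsilon).
\]
The mean of the left side depends only on $y-x$. Hence $f(x)=b(x,x)$ satisfies $f(y)-f(x)=f(y-x)+O(\epsilon)$. In particular $f(x)=\frac12f(2x)+O(\epsilon)$ for $x\le\frac12$, and $f(1-x)=-f(x)+O(\epsilon)$. Thus $\max|f|\le\frac12\max|f|+C\epsilon$, and $b=O(\epsilon)$.

\emph{The gasket, first step.} Let $|w|=l<M$ and $x\notin X_w\setminus V_{l+1}$. By Lemma \ref{conc} and \eqref{crude}, both $a_{wi}$ and $\nabla_{wi}U_x$ have variance $O(r^{m-l}/N)$. Hence
\[
\E[a_{wi}\nabla_{wi}U_x]=\bar a\,\E\nabla_{wi}U_x+O\bigl(r^{m-l}(\E L_w(U_x)+N^{-1})\bigr).
\]
Take expectations in Lemma \ref{glue}(a) with $u=U_x$. The main term on the right is $\zeta(x)$, read as zero if $x\notin X_w$, and this equals $\cE_{l+1}(g(x,\cdot),\zeta)$. Subtracting, and choosing $\zeta$ proportional to $(H_{l+1}-H_l)b(x,\cdot)$ on $F_wV_1$, we get
\begin{equation}\label{level}
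|(H_{l+1}-H_l)b(x,\cdot)|\le Cr^m\bigl(\E L_w(U_x)+N^{-1}\bigr)\quad\text{on }X_w .
\end{equation}
Since $L_w(U_x)\le C$, using this in each variable gives $\max_{V_{l+1}^2}|b|\le\max_{V_l^2}|b|+Cr^m$. Therefore
\begin{equation}\label{grid}
\max_{V_j\times V_j}|b|\le C(j+1)r^m,\qquad j\le M .
\end{equation}

\emph{Second step.} We claim that if $j\le M$ and $y$ lies in a $j$-cell not containing $x$, then
\begin{equation}\label{far}
|b(x,y)-H_jb(x,\cdot)(y)|\le Cr^m .
\end{equation}
Take an address $i_1i_2\cdots$ of $y$ through that cell, and put $w_l=i_1\cdots i_l$. Call $t\ge j$ a \emph{turn} if $i_{t+1}\ne i_{t+2}$. List the turns as $t_1<t_2<\cdots$. They are less than $M$ because $y\in V_M$. Let $t(l)$ be the first turn that is at least $l$, or $\infty$ if there is none.

For $w=w_l$, the function in \eqref{level} is harmonic in $X_{w_{l+1}}$ and vanishes at $F_{w_l}p_{i_{l+1}}$. By (F2), its value at $y$ is at most $Cr^{t(l)-l}$ times its supremum. Since $m\le CN$, and the irregular event is negligible, it suffices to show that for regular $\omega$
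\begin{equation}\label{turns}
\sum_{j\le l<M}r^{t(l)-l}L_{w_l}(U_x)\le C .
\end{equation}
Put $z_k=|\nabla_{w_{t_k}}U_x|$. By \eqref{step} and $\|B_1B_2\|<1$,
\[
z_{k+2}\le\|B_1B_2\|z_k+Cr^{(m-t_{k+2})/2},\qquad\text{so}\qquad\sum_kz_k\le C .
\]
If $t\le M-2$ is a turn, then $\hat X_{w_{t+2}}$ lies in $X_{w_t}$ and misses the $\epsilon$-balls about its corners. So \eqref{int} and \eqref{max} give $L_{w_l}(U_x)\le Cz_k+Cr^{m-t_k}$ for $t_{k+1}<l\le t_{k+2}$. On each range between turns the weights $r^{t(l)-l}$ have bounded sum. For $l\le t_2$ we use $L_{w_l}(U_x)\le C$. This proves \eqref{turns} and \eqref{far}.

\emph{Conclusion.} Let $j$ be the least integer with $2^{1-j}<|x-y|$. If $j>M$ or $x=y$, use \eqref{grid} at level $M$. Otherwise the $j$-cells containing $x$ and $y$ are disjoint. Apply \eqref{far} in each variable and then \eqref{grid}.
\end{proof}

\section{Convergence of eigenmaps}\label{s:conv}

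Let $\pi$ be a probability measure on $X$, and write $f^c=f-\pi(f)$. For a bounded symmetric kernel $K$, define $T[K,\pi]f=(\int K(\cdot,y)f(y)\,d\pi(y))^c$ on the space $L_0^2(\pi)$ of functions of mean zero. This formula extends the eigenfunctions with nonzero eigenvalue to all of $X$. Put $\|\pi-\mu\|_*=\sup\{|(\pi-\mu)(f)|:\cE(f)\le1\}$.

\begin{lem}\label{pert}
Suppose $\eta=\|\pi-\mu\|_*+\sup_x\|K(x,\cdot)-g(x,\cdot)\|_{L^2(\pi)}$ is small. For fixed $j$, the $j$th largest eigenvalue of $T=T[K,\pi]$ is $1/\lambda_j+O(\eta)$. The vector of orthonormal eigenfunctions with indices $k,\dots,k+J-1$ is uniformly within $O(\eta)$ of $R\Phi$, for some $R\in\mathrm O(J)$.
\end{lem}

\begin{proof}
Let $\iota$ be the map $f\mapsto f^c$ from the functions of finite energy modulo constants into $L_0^2(\pi)$. Then $\iota\iota^*=T[g,\pi]$, while $\iota^*\iota$ has the form $\Cov_\pi$. Since $\cE(ff')\le C\cE(f)\cE(f')$ when $f(o)=f'(o)=0$,
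\begin{equation}\label{cov}
|\Cov_\pi(f,f')-\Cov_\mu(f,f')|\le C\|\pi-\mu\|_*\,\cE(f)^{1/2}\cE(f')^{1/2}.
\end{equation}
Also $\|T-T[g,\pi]\|\le\eta$. The min-max principle gives the first claim.

Let $\phi$ be a component of $\Phi$. By \eqref{cov} with $f=g(x,\cdot)$, we have $\|T\phi^c-\phi/\lambda_k\|_\infty=O(\eta)$. Let $\Pi$ be the projection on the $J$ eigenfunctions in question. The spectral gap gives $\|\phi^c-\Pi\phi^c\|_{L^2(\pi)}=O(\eta)$. As $T$ is bounded from $L_0^2(\pi)$ to the supremum norm, $T\phi^c=T\Pi\phi^c+O(\eta)=\Pi\phi^c/\lambda_k+O(\eta)$ uniformly. So $\|\phi-\Pi\phi^c\|_\infty=O(\eta)$. By \eqref{cov}, the Gram matrix of the functions $\Pi\phi^c$ is $1+O(\eta)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(1)}]
For a bounded $f$, with values in $\R$ or in a Hilbert space, put $\Sigma(f)=\sum_j\deg(x_j)f(x_j)$. Then $\pi_n(f)=\Sigma(f)/\Sigma(1)$. Define $\bar\pi(f)=\E\Sigma(f)/\E\Sigma(1)$. We have $\E\Sigma(1)\asymp nN$, and the Efron--Stein inequality gives $\Var\Sigma(f)\le CnN^2\|f\|_\infty^2$. Hence
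\begin{equation}\label{deg}
\E|\pi_n(f)-\bar\pi(f)|^2\le C\|f\|_\infty^2/n .
\end{equation}
The choice $f(x)=g(x,\cdot)$, with the energy norm, gives $\|\pi_n-\bar\pi\|_*=O_P(n^{-1/2})$.

All blocks have $\bar\pi$-mass comparable to $q^{-m}$. By (F4), those not meeting $V_0$ have equal mass. So $\sum_{|w|=M}|(\bar\pi-\mu)(X_w)|\le Cq^{-m}$. By (F1), Cauchy--Schwarz and $q^{-1}\le r$,
\[
|(\bar\pi-\mu)(f)|\le Cq^{-m}\Bigl(\osc_Xf+\sum_{|w|=M}\osc_{X_w}f\Bigr)\le Cr^m\cE(f)^{1/2}.
\]
Balls of radius $s\ge\epsilon$ have mass at most $Cs^d$ for $\bar\pi$, and for $\pi_n$ if the sample is balanced. Proposition \ref{bias} therefore gives $\sup_x\|b(x,\cdot)\|_{L^2}\le Cr^m$ for both measures. With Proposition \ref{var}, Lemma \ref{pert} now applies to
\[
T_n=T[\bar ag_n,\pi_n]\ \text{ with }\eta=O_P(\sigma+r^m),\qquad \bar T=T[\bar a\bar g,\bar\pi]\ \text{ with }\eta=O(r^m).
\]

Let $\Theta=\gamma\Sigma(1)\asymp(q/r)^m$, so that $Q(u,v)=\Theta\langle(1-P)u,v\rangle_{\pi_n}$. For $f\in L_0^2(\pi_n)$, the function $\int U_yf(y)\,d\pi_n(y)$ has charge $(Pf)\pi_n$. Thus $T_n=\bar a\Theta^{-1}P(1-P)^{-1}P$. Its eigenfunctions are the $\phi_{j,n}$, with the same extension to $X$, and its eigenvalues are
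\begin{equation}\label{theta}
\theta_j=\frac{\bar a(1-\lambda_{j,n})^2}{\Theta\lambda_{j,n}} .
\end{equation}
The function $(1-\lambda)^2/\lambda$ decreases on $(0,1]$ and is at most $1/2$ on $[1,2]$. So for fixed $j$, with probability tending to one, $\theta_j$ is the $j$th largest eigenvalue and $\lambda_{j,n}=O((r/q)^m)$. Since $\Theta/\E\Theta=1+O_P(n^{-1/2})$, part (1) follows with $c_n=\bar a/\E\Theta$.
\end{proof}

\section{Fluctuations of eigenmaps}\label{s:fluct}

\subsection{A central limit theorem for the Green function}

We now use the independent sample and its subsamples of sizes $n-1$ and $n-2$, keeping $m$ and $N$ fixed. The quantities $g_n$ and $S_z(U)$ are bounded on balanced sets, and we define them to be zero on other sets. Irregular samples, and the modification made in Section \ref{s:green}, have probability $O(n^{-100})$. They contribute $O(n^{-90})$ to the second moments below, and we omit these terms. We use the Efron--Stein inequality for symmetric statistics in the form $\Var Z_n\le n\E(Z_n-Z_{n-1})^2$.

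For bounded $f,f'$ put $W(f,f')=\iint W(x,y)f(x)f'(y)\,d\mu(x)d\mu(y)$. Put also
\[
u_f=\int U_xf(x)\,d\mu(x),\qquad \Gamma_{f,f'}(z)=\E S_z(u_f,u_{f'}),
\]
both computed from $n-1$ points.

\begin{pr}\label{clt}
We have $n\int\Var S_z(u_f,u_{f'})\,d\mu(z)=o(\sigma^2)$ and
\[
W(f,f')=-\sum_{j=1}^n\bigl(\Gamma_{f,f'}(x_j)-\mu(\Gamma_{f,f'})\bigr)+o(\sigma)\quad\text{in }L^2 .
\]
Any finite family of the variables $W(f,f')/\sigma$ is asymptotically centered Gaussian along every subsequence on which its covariances converge.
\end{pr}

\begin{proof}
The last assertion follows from the expansion by Lindeberg's theorem, since $|\Gamma_{f,f'}|\le Cr^m/N=o(\sigma)$. By polarization ($U_x-U_{x'}=U_{xx'}$) and integration over the poles, it suffices to prove the other two for $S_z(U)$ and $Z=Q(U)$, uniformly over dipoles $U$. By \eqref{S} and Lemma \ref{four}(a), regular sets satisfy
\begin{equation}\label{S2}
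n\int S_z(U)^2d\mu(z)\le C\sigma^2 .
\end{equation}

Adding a point $z$ changes $S_y(U)$ by
\begin{equation}\label{three}
\bigl(S_y^+(U^+)-S_y(U^+)\bigr)+2S_y(U,\Delta_z)+S_y(\Delta_z).
\end{equation}
We show that the square of each term has integral at most $C\sigma^2/N$ against $n^2d\mu(y)d\mu(z)$. The Efron--Stein inequality then gives $n\int\Var S_y(U)\,d\mu(y)\le C\sigma^2/N$.

First let $z$ be farther than $\epsilon$ from the poles, in a block $X_w$. The first term vanishes unless $|y-z|\le\epsilon$. In that case it is at most $\gamma(PU^+(z)-PU^+(y))^2\le Ce_w(U)/N^2$, so its contribution is at most $CN^{-2}\sum_we_w(U)^2\le C\sigma^2/N$. For the third term, \eqref{S} and Lemma \ref{add} give $n\int S_y(\Delta_z)^2d\mu(y)\le CS_z(U)^2/N^3$, and \eqref{S2} applies.

For the middle term, let $v_y$ solve $Q(v_y,\cdot)=S_y(U,\cdot)$. Then $Q(v_y)\le CS_y(U)/N$ and
\[
S_y(U,\Delta_z)=Q(v_y,\Delta_z)=-S_z(U^+,v_y).
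\]
Apply Cauchy--Schwarz to the left expression if $S_y(U)\le S_z(U)$, and to the right one otherwise. In both cases
\[
S_y(U,\Delta_z)^2\le S_z(U)S_y(\Delta_z)+S_y(U)S_z(v_y).
\]
Integrate the first product in $y$ and the second in $z$. By \eqref{S} the results are at most $CS_z(U)^2/N$ and $CS_y(U)^2/N$, and \eqref{S2} applies again.

The remaining points $z$ have $n\mu$-measure $O(N)$. For them the first term is $O(r^m/N^2)$ and still vanishes unless $|y-z|\le\epsilon$. Also $S_y(U)\le Cr^m/N$ and $Q(\Delta_z)\le Cr^m/N^2$. By \eqref{S}, the three terms contribute $O(r^{2m}/N^2)$ in total. This completes the bound for \eqref{three}.

Finally, away from the poles Lemma \ref{add} gives $S_z(\Delta_z)\le CS_z(U)/N^2$, hence $Z^+-Z=-S_z(U)(1+O(1/N))$. Near the poles, $Z^+-Z$ and $S_z(U)$ are $O(r^m/N)$. With $\Gamma(z)=\E S_z(U)$ we obtain
\[
\Var\Bigl(Z+\sum_j\Gamma(x_j)\Bigr)\le n\E\int(Z^+-Z+\Gamma(z))^2d\mu(z)\le\frac CN(\sigma^2+r^{2m})=o(\sigma^2).\qedhere
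\]
\end{proof}

\begin{lem}\label{repl}
We have $\|W\|_{L^2(\pi_n\otimes\pi_n)}=O_P(\sigma)$. If random functions $f_n,f_n'$ converge uniformly in probability to nonrandom continuous $f,f'$, then
\[
\iint W(x,y)f_n(x)f_n'(y)\,d\pi_n(x)d\pi_n(y)=W(f,f')+o_P(\sigma).
\]
\end{lem}

\begin{proof}
Replacing two sample points by independent copies makes $W$ independent of them, and changes it by $O(r^m/N)$ uniformly. Since $\pi_n(\{x_i\})\le C/n$, Proposition \ref{var} gives $\E\|W-W_j\|^2_{L^2(\pi_n\otimes\pi_n)}\le C\sigma^2\beta^{-j/2}$. The same holds for $\mu\otimes\mu$. The case $j=0$ is the first claim. For fixed $j$, the second claim holds for $W_j$, because $\sup|W_j|=O_P(\sigma)$ and $\pi_n\to\mu$ weakly in probability. Now let $j\to\infty$.
\end{proof}

\subsection{Nondegeneracy on the gasket}

Let $X$ be the gasket, so that $n^{-1/2}=o(\sigma)$. For an eigenfunction $\phi$, the function $r^{-|w|}\phi\circ F_w$ is within $O(3^{-|w|})$ of the harmonic function with the same boundary values, by the scaling of $\mathcal L$. Hence, for each word $\tau$ and letter $i$,
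\begin{equation}\label{normal}
\nabla_{\tau i^j}\phi\to\tfrac12(\partial\phi)v_i\quad\text{as }j\to\infty,
\end{equation}
where $\partial\phi$ is the normal derivative of $\phi|_{X_\tau}$ at $F_\tau p_i$. Let $h$ be harmonic in $X_\tau$, equal to $1$ at that corner and $0$ at the others. If $\phi$ has eigenvalue $\lambda>0$, the Gauss--Green formula \cite{St} says
\[
\partial\phi=\cE_\tau(\phi,h)-\lambda\int_{X_\tau}\phi h\,d\mu .
\]
We draw two consequences. First, the three normal derivatives on $X_\tau$ sum to $-\lambda\int_{X_\tau}\phi\,d\mu$. So $\partial\phi\ne0$ for some $(\tau,i)$, and then $F_\tau p_i\notin V_0$ by the Neumann condition.

Second, for this $(\tau,i)$ infinitely many $\phi_j$ have $\partial\phi_j\ne0$. Indeed, $\cE_\tau(\phi_j,h)$ is a fixed combination of corner values of $\lambda_jG\phi_j$. So $\partial\phi_j=\lambda_j\int\chi\phi_j\,d\mu$, where $\chi$ is a continuous function minus $h\mathbf 1_{X_\tau}$. Since $\chi$ has a jump at $F_\tau p_i$, it is not a finite sum of eigenfunctions.

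\begin{lem}\label{nondeg}
If eigenfunctions $f,f'$ have nonzero normal derivatives at the same $(\tau,i)$, then $\Var W(f,f')\asymp\sigma^2$.
\end{lem}

\begin{proof}
The upper bound is in Proposition \ref{var}. Rescale $f,f'$ so that $\nabla_{\tau i^j}Gf$ and $\nabla_{\tau i^j}Gf'$ tend to $v_i$. Put $f_\pm=f\pm f'$. Fix $w=\tau i^j$ of large length $l$, so that $o\notin X_w^*$. Consider the seminorm
\[
\|u\|=\Bigl(\frac n{\sigma^2}\,\E\int_{X_w}S_z(u)^2d\mu(z)\Bigr)^{1/4}
\]
on random functions. Write $f_\pm=f_\pm^0+f_\pm^1$, with $f_\pm^0=f_\pm\mathbf 1_{X_w^*}$. By \eqref{S2} and (F3), $\|u_{f_\pm^0}\|+|\nabla_wGf_\pm^0|\le C3^{-l}$.

The function $u_{f_\pm^1}$ has no charge in $X_w$, and $[u_{f_\pm^1}]_X\le C$. By Propositions \ref{var} and \ref{bias}, $\bar a\nabla_wu_{f_\pm^1}\to\nabla_wGf_\pm^1$ boundedly in probability. Lemma \ref{four}(b) therefore gives, with constants independent of $l$,
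\begin{align*}
\liminf_n\|u_{f_+}\|&\ge c\beta^{-l/4}|\nabla_wGf_+|-C3^{-l},\\
\limsup_n\|u_{f_-}\|&\le C\beta^{-l/4}|\nabla_wGf_-|+C3^{-l}.
\end{align*}
As $l\to\infty$, $\nabla_wGf_+\to2v_i$ and $\nabla_wGf_-\to0$. So for a fixed large $l$ the first bound exceeds the second. Since $4S_z(u_f,u_{f'})=S_z(u_{f_+})-S_z(u_{f_-})$, we get $n\E\int S_z(u_f,u_{f'})^2d\mu\ge c\sigma^2$. Proposition \ref{clt} turns this into $n\mu(\Gamma_{f,f'}^2)\ge c\sigma^2$. By \eqref{S}, $n\mu(\Gamma_{f,f'})^2\le C/n=o(\sigma^2)$. The expansion in Proposition \ref{clt} completes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{main}\textup{(2)}]
\emph{The interval.} Here the normalization of the eigenvector already forces the bound. Let $f=\phi_k^2-1=\cos2k\pi x$. Since $\pi_n(\phi_{k,n}^2)=1$, we have $|\pi_n(f)|\le C\err_n$. The truncation of the balls at the two endpoints gives $\E\Sigma(f)=-n^2\epsilon^2(1+o(1))$. Adding a uniform point $z$ changes $\Sigma(f)$ by $4n\epsilon f(z)+o(n\epsilon)$ in $L^2$. By the Efron--Stein inequality and $\Sigma(1)=2n^2\epsilon(1+o_P(1))$,
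\[
\pi_n(f)=-\frac\epsilon2+\frac2n\sum_jf(x_j)+o_P(\delta_n).
\]
Every subsequential limit of $\pi_n(f)/\delta_n$ is thus a nonzero constant or a nondegenerate Gaussian. This proves the claim.

\emph{The gasket: the term $\epsilon^\alpha$.} We first show that harmonic functions fail the mean value property for Euclidean balls. Let $h$ be harmonic with boundary values $(-1,-1,4)$, and let $\xi=F_1p_2$. For $i=1,2$, the values of $h$ at $p_i,\xi,F_ip_3$ are $-1,0,1$. So $h|_{X_i}$ is odd under the reflection $x\mapsto x^{(i)}$ of $X_i$ that fixes $\xi$. It is nonnegative on the half containing $F_ip_3$, and positive on the segment $(\xi,F_ip_3]$. By (F2), $|h(x)|\le C|x-\xi|^{\log_25}$.

Let $e$ be the unit vector from $\xi$ towards $F_1p_3$. Take $x=\xi+te$ with $t>0$ small, and $s\in[\frac18,\frac14]$. The ball $B(x,s)$ misses $X_3$, and $x$ lies on the nonnegative side of both axes of reflection. Cancelling the symmetric parts,
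\[
\int_{B(x,s)}h\,d\mu=\sum_{i=1,2}\int_{X_i\cap B(x,s)\setminus B(x^{(i)},s)}h\,d\mu ,
\]
and both integrands are nonnegative. The point $\xi+(s+\frac34t)e$ is at distance $s-t/4$ from $x$ and at least $s+t/4$ from $x^{(1)}$. So the first domain contains its $t/5$-neighborhood in $X$, where $h\ge c$. Hence
\[
\frac1{\mu(B(x,s))}\int_{B(x,s)}h\,d\mu-h(x)\ge ct^{\log_23}-Ct^{\log_25}.
\]
Fix $t$ making the right side positive. Applied to an arbitrary harmonic function, the left side defines a linear functional $\ell_s$ on $\mathcal H$, and $\|\ell_s\|\ge c$ for all $s\in[\frac18,\frac14]$.

Now put $s=2^{m-4}\epsilon$. Let $w$ be a nonrandom word of length $m-4$, and $y_w$ the sample point nearest to $F_wx$. Then $F_w^{-1}y_w\to x$ in probability. The other cells of this level are at distance at least $2^{4-m}\sqrt3/4$ from $F_w\xi$, so $B(y_w,\epsilon)$ meets only $X_w$ with probability tending to one. An annulus of width $\eta$ has $\mu$-measure $O(\eta^{d-1})$. The law of large numbers in $X_w$ therefore gives
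\[
(P-1)\phi_k(y_w)=r^{m-4}\bigl(\ell_s(\nabla_w\phi_k)+o_P(1)\bigr).
\]
Choose $(\tau,i)$ with $\partial\phi_k\ne0$, and take $w=\tau i\cdots ii$ and $w=\tau i\cdots ii'$ with $i'\ne i$. By \eqref{normal}, the two gradients tend to nonzero multiples of $v_i$ and $B_{i'}v_i$, which span $\mathcal H$. So $\max_j|(P-1)\phi_k(x_j)|\ge cr^m$ with probability tending to one. On the other hand $(P-1)\Phi_n=O_P(5^{-m})$ uniformly. Thus
\begin{equation}\label{low}
\mathbb P(\err_n\ge cr^m)\to1 .
\end{equation}

\emph{The gasket: the term $\sigma$.} Choose an eigenfunction $\psi$, with eigenvalue different from $\lambda_k$, such that $\partial\psi\ne0$ at the same $(\tau,i)$. The span of the components of $\Phi_n$ is invariant under $T_n$. By \eqref{cov}, the $\pi_n$-covariances of $\psi$ with the components of $\Phi$ are $O_P(n^{-1/2}+r^m)$. Hence
\[
|\langle T_n\phi_k^c,\psi^c\rangle_{\pi_n}|\le C\err_n+O_P(n^{-1/2}+r^m).
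\]
Write $\bar ag_n=g+b+\bar aW$. The kernels $g$ and $b$ contribute $O_P(n^{-1/2}+r^m)$ to this inner product, as in Section \ref{s:conv}. By Lemma \ref{repl},
\[
|W(\phi_k,\psi)|\le C\err_n+O_P(r^m)+o_P(\sigma).
\]
By Proposition \ref{clt} and Lemma \ref{nondeg}, $\sigma/|W(\phi_k,\psi)|=O_P(1)$. Together with \eqref{low}, this gives $\sigma/\err_n=O_P(1)$.
\end{proof}

\subsection{Random rotations}

\begin{proof}[Proof of Theorem \ref{rot}]
The bias may be much larger than $\sigma$, so we expand around $\bar T$, whose first eigenvalue remains exactly double. Indeed, the form of $\bar T$ on functions of mean zero does not depend on the base point $o$. So $\bar T$ commutes with the symmetries of $X$. Project $\phi_1,\phi_2$ on the span of its first two eigenfunctions. By Lemma \ref{pert}, (F5) and Schur's lemma, a common rescaling of the projections gives orthonormal eigenfunctions $\bar\phi_1,\bar\phi_2$ with the same eigenvalue $\bar\theta$. They converge uniformly to $\phi_1,\phi_2$.

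For each $x$, the difference $(\Cov_{\pi_n}-\Cov_{\bar\pi})(\bar g(x,\cdot),\bar\phi_i)$ has second moment $O(1/n)$, by \eqref{deg}. It changes by $O(1/n)$ when one sample point is replaced. As in Lemma \ref{repl}, its norm in $L^2(\pi_n)$ is $O_P(n^{-1/2})=o_P(\sigma)$. So, in $L^2(\pi_n)$,
\[
(T_n-\bar\theta)\bar\phi_i^c=T[\bar aW,\pi_n]\bar\phi_i^c+o_P(\sigma)=O_P(\sigma).
\]
By the spectral gap, $\bar\phi_i^c$ is within $O_P(\sigma)$ of the span of $\phi_{1,n},\phi_{2,n}$. Pairing with $\bar\phi_j^c$ and using Lemma \ref{repl},
\[
\sum_{k=1,2}(\theta_k-\bar\theta)\langle\phi_{k,n},\bar\phi_i^c\rangle\langle\phi_{k,n},\bar\phi_j^c\rangle=\bar aW(\phi_i,\phi_j)+o_P(\sigma).
\]
The matrix $(\langle\phi_{k,n},\bar\phi_i^c\rangle)_{k,i}$ is $R_n+o_P(1)$. In particular $\theta_k-\bar\theta=O_P(\sigma)$. Let $(\cos\vartheta_n,\sin\vartheta_n)$ be the first row of $R_n$. Taking traceless parts gives
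\begin{equation}\label{traceless}
\tfrac12(\theta_1-\theta_2)e^{2\mathrm i\vartheta_n}=\bar a\,\Xi+o_P(\sigma),
\end{equation}
where $\Xi=\frac12\bigl(W(\phi_1,\phi_1)-W(\phi_2,\phi_2)\bigr)+\mathrm iW(\phi_1,\phi_2)$.

Rotating the sample by $2\pi/3$ preserves its law and multiplies $\Xi$ by $e^{\pm4\pi\mathrm i/3}$. Hence $\E\Xi^2=0$, which means that the real and imaginary parts of $\Xi$ are uncorrelated and have equal variance. A fixed change of the orthonormal basis $\phi_1,\phi_2$ does not affect the theorem. So we may assume that both have nonzero normal derivative at one $(\tau,i)$. Lemma \ref{nondeg} then gives $\E|\Xi|^2\asymp\sigma^2$. By Proposition \ref{clt}, $\Xi/(\frac12\E|\Xi|^2)^{1/2}$ converges to a standard planar Gaussian.

The argument of such a Gaussian is uniform and independent of its modulus. By \eqref{traceless}, $\vartheta_n$ is therefore asymptotically uniform modulo $\pi$, independently of the rescaled gap. The two random signs make the limit of $R_n$ Haar distributed. Finally, \eqref{theta} gives
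\[
(\lambda_{2,n}-\lambda_{1,n})/\lambda_{1,n}=(1+o_P(1))\lambda_1(\theta_1-\theta_2).
\]
The theorem follows with $s_n=\lambda_1\bar a(2\E|\Xi|^2)^{1/2}$.
\end{proof}

\end{document}
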